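# Log-Pareto $p$-value combinations under arbitrary Gaussian correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of heavy-tail transformed $p$-values are usually calibrated for independent tests. Rho (2024) proposed choosing the tail index so that the size is also exact for perfectly correlated tests. We ask what happens between these two extremes. For $Z$-tests and log-Pareto calibrators, the supremum of the size over all correlation matrices is shown to be asymptotically the larger of the two extreme sizes, uniformly in the tail index and in the number $n$ of tests. As $\alpha\to0$, the worst-case size of Rho's tuned log-Pareto test is therefore asymptotic to $\alpha\exp\{1-\log\log(1/\alpha)/\log\log(n/\alpha)\}$, which is less than $e\alpha$. A change in the tuning equation removes this inflation. The resulting test rejects whenever Bonferroni's method does, is exact under perfect correlation, and has size at most $(1+o(1))\alpha$ with no restriction on $n$ or on the correlations. In contrast, the tuned Weibull test keeps its level if and only if $\log n=o(\sqrt{\log(1/\alpha)})$.

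*key words*: Gaussian dependence; Heavy-tailed distribution; Log-Pareto calibrator; P-value combination; Worst-case size.

## 1 Introduction

Combining $p$-values through a heavy-tailed transformation, or *calibrator*, is a popular way to test a global null hypothesis without modeling the dependence among the tests. The best-known examples are the harmonic mean $p$-value (HMP) of Wilson (2019) and the Cauchy combination test of Liu and Xie (2020). Fang et al. (2021) extended these methods to regularly varying calibrators. Their justification is asymptotic in the significance level $\alpha$. Guarantees under arbitrary dependence require a correction, which is of order $\log n$ for the HMP of $n$ tests (Vovk and Wang, 2020).

The asymptotic guarantees restrict either $n$ or the dependence. Gui et al. (2023) fix $n$ and obtain uniformity over Gaussian correlations bounded away from $\pm1$. Chakraborty et al. (2025) and Gui et al. (2025) allow tail dependence, and Liu (2026) derives second-order terms, again for fixed $n$. Liu and Xie (2020) let $n$ grow as a power of $1/\alpha$ when the correlation matrix has bounded eigenvalues. Ota (2026) studies fixed levels under equicorrelation; see also Yang and Xue (2026).

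Uniformity over all correlation matrices has been obtained for other statistics. Lyu and Wang (2026) prove it for the one-sided Simes test with $n$ fixed. Jin et al. (2026) use the Gaussian correlation inequality to bound the sizes of max-type, moment-based and hybrid tests.

This paper starts from Examples 2 and 3 of Rho (2024). There, the index of a Weibull or log-Pareto calibrator is chosen, as a function of $n$ and $\alpha$, so that a critical value designed for independent tests is exact for identical tests. The idea is related to the independence–comonotonicity balance of Chen et al. (2023). The tuned log-Pareto test performs well in Rho's simulations. However, no theory covers it at intermediate correlations, and Section 5 of that paper advises against both families when $n$ diverges. This leaves a basic question: *does calibration at the two extremes control the size in between?*

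We answer this question for $Z$-tests in three parts. First, for the whole log-Pareto family, the two extremes determine the worst-case size, uniformly in $n$. This gives the sharp size inflation of Rho's test, whose supremum over $n$ tends to $e$. Second, the same principle fails for Weibull and Pareto calibrators, and we locate the exact point of failure for the tuned Weibull test. Third, we identify a best test within the log-Pareto family. To our knowledge, it is the first heavy-tailed sum test shown to dominate Bonferroni's method, to be exact under perfect correlation, and to keep its level as $\alpha\to0$ uniformly over all $n$ and all Gaussian correlation matrices.

Section 2 introduces the tests. Section 3 treats log-Pareto calibrators, and Section 4 treats Weibull and Pareto calibrators. Section 5 discusses the choice of the index. Proofs are collected in the Appendices.

We write $\overline F=1-F$ for a survival function and $\Phi$ for the standard normal distribution function. The relation $f\sim g$ means $f/g\to1$, and $x\wedge y=\min(x,y)$. The indicator of $A$ is $\mathbb I_A$. The $n\times n$ identity matrix is $I$, and the matrix of ones is $J$. For a level $\alpha$ and $n\ge2$ tests, we put
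$$a=\log(1/\alpha),\qquad L=\log n,\qquad b=a+L .$$

## 2 Tuned heavy-tail combination tests

All sizes are computed under the following model for the global null.

**Assumption A.** The $p$-values are $U_i=2\overline\Phi(|Y_i|)$, $i=1,\dots,n$, where $(Y_1,\dots,Y_n)'\sim N(0,\Sigma)$ and $\Sigma$ is an arbitrary, possibly singular, correlation matrix.

Given a calibrator $F$ and a critical value $t$, the sum test rejects when
$$S_F=\frac1n\sum_{i=1}^n\overline F^{-1}(U_i)>t .$$
We denote its size by $\pi(\Sigma)$ and its worst-case size by $\overline\pi=\sup_\Sigma\pi(\Sigma)$.

Rho (2024) uses $t=n^{-1}\overline F^{-1}(\alpha/n)$, which comes from the single big jump approximation for independent tests. With this critical value, $\pi(J)=\alpha$ exactly when
$$\overline F^{-1}(\alpha/n)=n\,\overline F^{-1}(\alpha).\tag{1}$$
We call the test *tuned* when it uses this critical value and (1) holds.

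**Example 1.** The Pareto calibrator $\overline F(t)=t^{-\gamma}$, $t\geq1$, satisfies (1) when $\gamma=1$. The tuned test rejects when the HMP is below $\alpha$.

**Example 2.** The Weibull calibrator $\overline F(t)=\exp(-t^k)$, $t\geq 0$, satisfies (1) when $k=\log(b/a)/L$.

**Example 3.** The log-Pareto calibrator $\overline F(t)=(\log t)^{-\gamma}$, $t\ge e$, has $\overline F^{-1}(p)=\exp(p^{-1/\gamma})$. It satisfies (1) when $\gamma$ is the unique root of
$$(n/\alpha)^{1/\gamma}-\alpha^{-1/\gamma}=\log n.\tag{2}$$

The next definition is a uniform version of the asymptotic tail-preciseness of Rho (2024, Definition 4.2). It imposes no relation between $n$ and $\alpha$.

**Definition 2.1.** A family of tests indexed by $(n,\alpha)$ is *uniformly tail-precise* if $\sup_{n\ge2}|\overline\pi/\alpha-1|\to0$ as $\alpha\to0$.

The unadjusted HMP test is not uniformly tail-precise. For every fixed $\alpha$, its size under independence tends to 1 as $n\to\infty$, because $1/U_i$ has an infinite mean.

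## 3 Log-Pareto calibrators with any number of tests

Let $F$ be log-Pareto with any index $\gamma>0$, and let $t>e$ be any critical value. Define
$$\alpha_J=\overline F(t),\qquad \alpha_I=n\,\overline F\{nt-(n-1)e\},\qquad \alpha_*=\max(\alpha_I,\alpha_J).$$
The first quantity is $\pi(J)$. The second is $n$ times the threshold below which one $p$-value forces rejection, whatever the others are.

**Theorem 3.1.** *For every $\epsilon>0$ there is $\alpha_0>0$, depending only on $\epsilon$, such that for all $n\ge2$, $\gamma>0$ and $t>e$ with $\alpha_*\le\alpha_0$,*
$$1-e^{-\alpha_*}\le\max\{\pi(I),\pi(J)\}\le\overline\pi\le(1+\epsilon)\,\alpha_* .$$
*In particular, $\overline\pi\sim\max\{\pi(I),\pi(J)\}$ along any sequence of log-Pareto sum tests for which the right-hand side tends to 0.*

The reason lies in the shape of the calibrator. Near the tuned index, it is a concave function of $1/p$ for moderately small $p$ and a convex one for very small $p$. A false rejection is therefore caused mainly by many $p$-values near $\alpha$ or by a few near $\alpha/n$. Under Assumption A these two causes compete, because the correlation needed for the first makes the second unlikely.

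Theorem 3.1 reduces the analysis of Rho's test to the calculation of $\alpha_I$.

**Theorem 3.2.** *For the tuned log-Pareto test of Example 3, as $\alpha\to0$ and uniformly in $n\ge2$,*
$$\overline\pi\sim\pi(I)\sim\alpha\exp\left\{1-\frac{\log\log(1/\alpha)}{\log\log(n/\alpha)}\right\}.\tag{3}$$
*Consequently, $\sup_{n\geq 2}\overline\pi/\alpha\to e$. Along a sequence $n=n(\alpha)$, we have $\overline\pi\sim\alpha$ if and only if $\log\log(n/\alpha)\sim\log\log(1/\alpha)$.*

Thus the tuned test keeps its level over all correlation matrices when $n$ is any power of $1/\alpha$. No growth rate of $n$ can inflate its size by more than $e+o(1)$.

**Remark 3.3.** Some assumption on the dependence is necessary. By Jensen's inequality, the tuned test rejects whenever the geometric mean of the $p$-values is below $\alpha$. Under arbitrary dependence, the geometric mean needs a correction factor that tends to $e$ as $n\to\infty$ (Vovk and Wang, 2020). Hence (3) fails under arbitrary dependence when, for instance, $n=\lceil1/\alpha\rceil$.

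## 4 Weibull and Pareto calibrators

For the other two tuned families, intermediate correlation matrices do matter. For the Weibull calibrator, put
$$m=1/k=L/\log(b/a),\qquad \omega=m\log(m/a)-m+a .$$

**Theorem 4.1.** *Consider the tuned Weibull test of Example 2, with $\alpha\to0$ and $n=n(\alpha)\ge2$.*

*(i) If $L=o(a)$, then $\overline\pi\sim\alpha e^{\omega}$ and $\omega\sim L^2/(8a)$.*

*(ii) If $\liminf L/a>0$, then $\overline\pi/\alpha\to\infty$.*

*In particular, $\overline\pi\sim\alpha$ if and only if $\log n=o(\sqrt{\log(1/\alpha)})$.*

When $n\to\infty$ in (i), the worst case is asymptotically attained by $n^{1/2+o(1)}$ independent blocks of identical tests.

For the Pareto calibrator, one example is enough to show that the analogue of Theorem 3.1 is false. It is obtained by conditioning on a common factor, as in the analysis of equicorrelation by Ota (2026).

**Proposition 4.2.** *For the HMP test with $n=\lceil\alpha^{-3}\rceil$ and $\alpha\to0$, we have $\pi(J)=\alpha$ and $\pi(I)\sim\alpha$, but $\liminf\overline\pi/\alpha\ge3/2$.*

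For the same $n$, Theorem 3.2 gives $\overline\pi\sim\alpha$ for the tuned log-Pareto test.

## 5 The choice of $\gamma$

The inflation in (3) has a simple source. Every log-Pareto score is at least $e$, and equation (2) ignores this contribution from the $n-1$ smaller scores. Theorem 3.1 suggests solving $\alpha_I=\alpha_J=\alpha$ instead, that is,
$$\exp\{(n/\alpha)^{1/\gamma}\}-e=n\left\{\exp(\alpha^{-1/\gamma})-e\right\}.\tag{4}$$
For $\alpha\le1/e$ and $n\ge2$, this equation has a unique root $\gamma_*$ (Lemma A.3). The *balanced test* at level $\alpha$ rejects when
$$\frac1n\sum_{i=1}^n\exp\left(U_i^{-1/\gamma_*}\right)>\exp\left(\alpha^{-1/\gamma_*}\right).$$

**Theorem 5.1.** *The balanced test has the following properties.*

*(i) It is uniformly tail-precise, and $\pi(J)=\alpha$.*

*(ii) It rejects whenever any log-Pareto sum test with $\alpha_*=\alpha$ rejects.*

*(iii) It rejects whenever $\min_iU_i<\alpha/n$, and whenever $(U_1\cdots U_n)^{1/n}<\alpha$.*

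Parts (ii) and (iii) are inclusions of rejection regions, so they compare powers under every alternative. Part (ii) settles the choice of $\gamma$ within the family. Parts (i) and (iii) also show that Bonferroni's method and the uncorrected geometric mean can be used together on $Z$-tests, asymptotically without splitting the level.

**Remark 5.2.** Singular matrices are allowed, so coordinates may be repeated. The upper bounds on the size therefore cover weights that are multiples of $1/n$ and sum to one. By conditioning, such weights may be random, provided that they are independent of the $p$-values.

**Remark 5.3.** Our size results are limits as $\alpha\to0$, and we give no rate of convergence. Table 5 of Rho (2024) gives some indication of the behavior at conventional levels. For $n=1000$ and $\alpha=0.05,\ 0.01,\ 0.001$, the inflation factor in (3) is about $1.7,\ 1.5,\ 1.3$. The simulated factors under independence are $1.61,\ 1.25,\ 1.14$. At $\alpha=0.01$, a common correlation of $0.2$ raises the simulated factor from $1.253$ to $1.355$ for the tuned log-Pareto test. It raises it from $1.130$ to $1.529$ for the HMP, and from $1.252$ to $2.285$ for the tuned Weibull test.

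## APPENDICES

Let $X_i=-\log U_i$, a standard exponential variable. Then $X_i=\Lambda(|Y_i|)$, where $\Lambda(y)=-\log\{2\overline\Phi(y)\}$. Write $z=\Lambda^{-1}$. We use the following standard facts about the normal tail. The derivative $\Lambda'$ is increasing, $z(x)^2\le2x$, and, as the arguments tend to infinity,
$$\Lambda(y)=y^2/2+\log y+O(1),\qquad\Lambda'(y)\sim y,\qquad z(x)^2=2x-\log x+O(1).\tag{5}$$

We begin with three lemmas.

**Lemma A.1.** *Let $\rho$ be the correlation of $Y_i$ and $Y_j$, and let $0\le y<x$. Then*

*(i) $P(X_i>x,\,X_j>x)\le2\exp\{-z(x)^2/(1+|\rho|)\}$;*

*(ii) $P(X_i>x\mid X_j=y)\le2\overline\Phi\big(\sqrt{z(x)^2-z(y)^2}\big)$.*

*Proof.* The event in (i) implies that $|Y_i+Y_j|$ or $|Y_i-Y_j|$ exceeds $2z(x)$. Both variables $Y_i\pm Y_j$ have variance at most $2(1+|\rho|)$, and $2\overline\Phi(u)\le e^{-u^2/2}$. For (ii), write $Y_i=\rho Y_j+\sqrt{1-\rho^2}\,N$, with $N$ standard normal and independent of $Y_j$. The Cauchy–Schwarz inequality gives $Y_i^2\le Y_j^2+N^2$. ∎

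The second lemma concerns the truncated average
$$H(a,w)=\frac1n\sum_{i=1}^n\exp\{(X_i-a)\wedge w\}.$$
Its proof starts from a change-of-measure identity of the kind used by Siegmund and Yakir (2000) and Adler et al. (2012).

**Lemma A.2.** *Fix $\tau\in(0,1]$. If $a\to\infty$ and $0\le w=o(a)$, then $P\{H(a,w)>\tau\}\le(1+o(1))e^{-a}/\tau$, uniformly in $n$ and $\Sigma$.*

*Proof.* Fix $\eta\in(0,\tau/4)$ and put $x_\pm=(1\pm\eta^3)a$. Define
$$h(x)=\mathbb I_{\{x\ge x_-\}}\exp\big[(x-a)\wedge\{\eta w+(1-\eta)(x-a)\}\big],\qquad S=\frac1n\sum_jh(X_j).$$
Since $H(a,w)\le S+e^{-\eta^3a}$, it suffices to bound
$$P(S>\tau-\eta)=\frac1n\sum_iE\left[h(X_i)\,S^{-1}\,\mathbb I_{\{S>\tau-\eta\}}\right].\tag{6}$$
We have $h(x)e^{-x}\le e^{-a}$ for all $x$, and
$$E[h(X_i)\mathbb I_{\{X_i>x_+\}}]\le\eta^{-1}e^{-a+\eta w-\eta^4a}=o(e^{-a}).$$

Fix $i$. Changing the signs of the $Y_j$ if necessary, assume that all $\rho_j=\operatorname{corr}(Y_i,Y_j)$ are nonnegative. The residuals $\xi_j=Y_j-\rho_jY_i$ are jointly independent of $Y_i$. Put $Y_j(x)=\rho_jz(x)+\xi_j$, and let $S(x)$ be the value of $S$ computed from the $Y_j(x)$. By symmetry, $S(x)$ has the law of $S$ given $X_i=x$. The $i$th expectation in (6) is therefore at most
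$$e^{-a}\left\{E\int_{x_-}^{x_+}S(x)^{-1}\,\mathbb I_{\{S(x)>\tau-\eta\}}\,dx+o(1)\right\}.\tag{7}$$

Let $S_1(x)$ be the part of $S(x)$ contributed by the indices with $\rho_j\ge1-\eta$ and $Y_j(x)\ge0$. If $Y_j(x)<0$, then $|Y_j(x)|\le|\xi_j|$. Hence, for all $x\in[x_-,x_+]$,
$$S(x)-S_1(x)\le R:=\frac1n\sum_jh\{\Lambda(|\xi_j|)\}+\frac1n\sum_{j:\rho_j<1-\eta}h\{\Lambda(|Y_j(x_+)|)\}.$$
We show that $ER$ is exponentially small. Since $\operatorname{var}\xi_j\le1$, each term of the first sum has mean at most $Eh(X_i)=O(ae^{-a})$.

For the second sum, take $\theta\in(1-\eta,1)$. By (5), $h\{\Lambda(y)\}\le Ce^{\eta w-(1-\eta)a}e^{\theta y^2/2}$, with $C$ depending only on $\eta$ and $\theta$. For $Z\sim N(\mu,\sigma^2)$ with $\sigma\le1$,
$$Ee^{\theta Z^2/2}=(1-\theta\sigma^2)^{-1/2}\exp\left\{\frac{\theta\mu^2}{2(1-\theta\sigma^2)}\right\}.$$
For $Z=Y_j(x_+)$ with $\rho_j<1-\eta$, we have $\mu^2/2\le\rho_j^2x_+$ and $1-\theta\sigma^2\ge\rho_j^2+(1-\theta)\eta$. Each term of the second sum thus has mean at most
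$$\exp\left[a\left\{\frac{\theta(1+\eta^3)}{1+(1-\theta)\eta}-(1-\eta)+o(1)\right\}\right].$$
The constant in braces is negative at $\theta=1-\eta$, and so it is negative for some slightly larger $\theta$. Therefore $ER\le e^{-c_\eta a}$ for some $c_\eta>0$ and all large $a$. The integral in (7) is always $O(a)$, so the event $\{R>\eta\}$ contributes $o(1)$ to its expectation.

Next, consider a term of $S_1$ that is nonzero at some $x\in[x_-,x_+]$. Then $Y_j(u)\ge z(x_-)$ for $u\in[x,x_+]$. By (5), for large $a$,
$$\frac{d}{du}\Lambda\{Y_j(u)\}=\rho_j\frac{\Lambda'\{Y_j(u)\}}{\Lambda'\{z(u)\}}\ge(1-\eta)\frac{\Lambda'\{z(x_-)\}}{\Lambda'\{z(x_+)\}}\ge(1-\eta)^2 .$$
The slope of $\log h$ on $[x_-,\infty)$ is at least $1-\eta$. It follows that
$$S_1(u)\ge e^{(1-\eta)^3(u-x)}S_1(x),\qquad x_-\le x\le u\le x_+.$$
On $\{R\le\eta\}$, the integrand in (7) is at most $S_1(x)^{-1}\mathbb I_{\{S_1(x)>\tau-2\eta\}}$. The integral is then at most $\{(\tau-2\eta)(1-\eta)^3\}^{-1}$. No bound depends on $i$, $n$ or $\Sigma$, and letting $\eta\downarrow0$ finishes the proof. ∎

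From now on, let $f_\gamma(x)=\exp(e^{x/\gamma})-e$ for $x\geq 0$. This function is increasing and convex, with $f_\gamma(0)=0$. Equation (4) reads $f_\gamma(b)=nf_\gamma(a)$, and the balanced test rejects when $n^{-1}\sum_if_{\gamma_*}(X_i)>f_{\gamma_*}(a)$. The next lemma uses the classical comparison of quasi-arithmetic means (Hardy et al., 1952, Chapter III).

**Lemma A.3.** *Let $\alpha\le1/e$ and $n\ge2$. Equation (4) has a unique root $\gamma_*$. The rejection region of the balanced test contains that of every log-Pareto sum test with $\alpha_*=\alpha$.*

*Proof.* The ratio $f_\gamma''/f_\gamma'=(1+e^{x/\gamma})/\gamma$ is strictly decreasing in $\gamma$. Hence, for $\gamma_1<\gamma_2$, the function $f_{\gamma_1}$ is a strictly convex increasing function of $f_{\gamma_2}$. Since both vanish at 0, the ratio $f_{\gamma_1}/f_{\gamma_2}$ is strictly increasing on $(0,\infty)$. Thus $f_\gamma(b)/f_\gamma(a)$ is continuous and strictly decreasing in $\gamma$. Its limits at $0$ and $\infty$ are $\infty$ and $b/a\le1+\log n<n$. This proves the first claim.

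Consider a test with parameters $(\gamma,t)$, and write $\alpha_J=e^{-a_J}$ and $\alpha_I=e^{-a_I}$. Then
$$f_\gamma(a_J)=t-e,\qquad f_\gamma(a_I+L)=n(t-e),\qquad a=a_I\wedge a_J .$$

Suppose that $a=a_J$. Then $f_\gamma(b)\le nf_\gamma(a)$, so $\gamma\ge\gamma_*$. The test rejects when $n^{-1}\sum_if_\gamma(X_i)>f_\gamma(a)$. By Jensen's inequality, the same inequality then holds for $f_{\gamma_*}$.

Suppose that $a=a_I$. Then $f_\gamma(b)\ge nf_\gamma(a)$, so $\gamma\le\gamma_*$. The test rejects when $\sum_if_\gamma(X_i)/f_\gamma(b)>1$. If some $X_i>b$, the balanced test also rejects. Otherwise $f_\gamma(X_i)/f_\gamma(b)\le f_{\gamma_*}(X_i)/f_{\gamma_*}(b)$ for every $i$, with the same conclusion. ∎

The main work is the following bound.

**Proposition A.4.** *The balanced test satisfies $\limsup_{\alpha\to0}\sup_{n\ge2}\overline\pi/\alpha\le1$.*

*Proof.* Take any sequence of triples $(\alpha,n,\Sigma)$ with $\alpha\to0$. Write
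$$\gamma=\gamma_*,\qquad\psi(x)=e^{x/\gamma},\qquad g=f_\gamma/f_\gamma(a),\qquad\lambda=L/\gamma,\qquad M=\max_iX_i .$$
Then $g(a)=1$ and $g(b)=n$, and the test rejects when $n^{-1}\sum_ig(X_i)>1$. Passing to a subsequence, assume that $\lambda\to\lambda_0\in[0,\infty]$. Fix $\epsilon\in(0,1/4)$. All inequalities below are asserted for sufficiently late terms of the sequence.

*Step 1: the parameters.* We have $f_\gamma=e^\psi q$, where $q=1-e^{1-\psi}$ is increasing and concave with $q(0)=0$. Hence $1\le q(b)/q(a)\le b/a\le e^{L/a}$, and (4) gives
$$(1-1/a)L\le\psi(b)-\psi(a)\le L.\tag{8}$$
By convexity, $\psi'(a)\le1$. This means $\gamma\log\gamma\ge a$, so $\gamma\ge a/\log a\to\infty$. Moreover,
$$\psi(b)-\psi(a)=\gamma\psi'(a)(e^\lambda-1)=\gamma\psi'(b)(1-e^{-\lambda}).$$
Combining this with (8), we obtain
$$\psi'(a)\sim\frac{\lambda}{e^\lambda-1},\qquad\psi'(b)\ge(1-o(1))\lambda.\tag{9}$$

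*Step 2: intermediate $p$-values are negligible when $\lambda_0>0$.* In this case $L=\lambda\gamma\to\infty$. Put $s=g'(a)$. Then $g'(x)=s\,e^{x-a+v(x)}$, where
$$v(x)=(x-a)/\gamma+\psi(x)-\psi(a)-(x-a)$$
is convex and $v(a)=0$. Let $c=\tanh(\lambda_0/4)/2$, with $\tanh\infty=1$. By (8),
$$v(a+L/2)\le\frac\lambda2+\frac{L}{e^{\lambda/2}+1}-\frac L2=-\frac L2\left\{\tanh\frac\lambda4-\frac1\gamma\right\}\le-\frac{cL}2 .$$
Also $v(b)\le\lambda$, so (9) gives $v(b-2)\le\lambda+2-2\psi'(b-2)\le2$. Convexity now yields
$$\begin{aligned}
v(x)&\ge0&&\text{on }[0,a],\\
v(x)&\le-c(x-a)&&\text{on }[a,a+L/2],\\
v(x)&\le2-c(b-2-x)&&\text{on }[a+L/2,b-2].
\end{aligned}$$
Hence every sufficiently large constant $K\ge2$ satisfies $\int_{a+K}^{b-K}e^{v(x)}dx\le\epsilon^2$. Fix such a $K$. Integrating $g'$ from $a$ and using the first two bounds on $v$ gives
$$g(x)\le1+s(e^{x-a}-1),\qquad0\le x\le a+K.\tag{10}$$

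Split the statistic as $n^{-1}\sum_i g(X_i)=G_1+G_2+G_3$, where
$$G_1=\frac1n\sum_ig\{X_i\wedge(a+K)\},\qquad G_1+G_2=\frac1n\sum_ig\{X_i\wedge(b-K)\}.$$
Since $EG_2=\int_{a+K}^{b-K}g'(x)e^{-x}dx\le s\alpha\epsilon^2$, Markov's inequality gives
$$P(G_2>\epsilon s)\le\epsilon\alpha.\tag{11}$$
If $M\le b-K$, then $G_3=0$. Therefore, by (10),
$$\{\text{rejection},\ M\le b-K,\ G_2\le\epsilon s\}\subset\{H(a,K)>1-\epsilon\}.\tag{12}$$

*Step 3: the case $\lambda_0<\infty$.* By (9), $\psi'(a)$ tends to some $s_0\in(0,1]$, and $s_0=1$ when $\lambda_0=0$. Thus $\psi(a)=\gamma\psi'(a)\to\infty$. This implies $q(a)\to1$ and $a/\gamma\to\infty$, so $L=o(a)$.

We now have $g(x)\le(1+o(1))e^{\psi(x)-\psi(a)}$ uniformly in $x$. On $[a,b]$, convexity and (8) give $\psi(x)-\psi(a)\le x-a$. For bounded $y$, we have $\psi(a-y)-\psi(a)=-s_0y+o(1)$. Take the constant $K$ large enough that also $e^{-s_0K}<\epsilon$. Then
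$$g(x)\le\epsilon+\mathbb I_{\{a-K<x\le a\}}+(1+o(1))e^{x-a},\qquad0\le x\le b,\tag{13}$$
and the indicator can be omitted when $\lambda_0=0$. Note also that $M>b$ implies $H(a,L)\ge1$.

If $\lambda_0=0$, every rejection therefore implies $H(a,L)>1-2\epsilon$. By Lemma A.2, the size is at most $(1+o(1))\alpha/(1-2\epsilon)$.

If $0<\lambda_0<\infty$, let $V$ be the proportion of indices with $a-K<X_j\le a$. By (13), a rejection with $V\le\epsilon$ implies $H(a,L)>1-3\epsilon$. By (5) and $L=o(a)$, we have $z(b-K)^2-z(a)^2=2L+O(1)$. Lemma A.1(ii) then gives
$$\begin{aligned}
P(V>\epsilon,\ M>b-K)&\le\frac1{\epsilon n}\sum_{i,j}P(X_i>b-K,\ a-K<X_j\le a)\\
&=O\big(n\alpha\,e^{-L}L^{-1/2}\big)=o(\alpha).
\end{aligned}$$
Combining this with (11), (12) and $H(a,K)\le H(a,L)$, we obtain
$$\pi(\Sigma)\le P\{H(a,L)>1-3\epsilon\}+\epsilon\alpha+o(\alpha)\le\left\{\frac1{1-3\epsilon}+\epsilon+o(1)\right\}\alpha .$$

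*Step 4: the case $\lambda_0=\infty$.* Two applications of $(1-e^{-y})^{-1}\le1+1/y$ give
$$s=\psi'(a)/q(a)\le\psi'(a)+1/\gamma+1/a\to0 .$$
By (10), $g(a+K)\to1$.

Let $D=(a\wedge L)/20$. Since $L\ge\gamma\ge a/\log a$, we have $D/\sqrt a\to\infty$. We also have $g(a-D)\le19/20$. If $L\ge a$, this follows from convexity and $g(0)=0$. If $L<a$, it follows from $(\log g)'\ge\psi'\ge1/\gamma$, which gives $g(a-D)\le e^{-\lambda/20}$.

Put $\eta=\epsilon e^{-K}/4$, and let $W$ be the event that at most $\eta n$ indices satisfy $X_i\le a-D$. Each term of the sequence falls into one of two cases.

*(a) Suppose that $P(W)\le\eta\alpha$.* Outside $W$,
$$G_1\le(1-\eta)g(a+K)+\tfrac{19}{20}\eta=1-\eta/20+o(1).$$
A rejection outside $W$ with $G_2\le\epsilon s$ therefore requires $G_3>\eta/40$. By (9), $(\log g)'\ge\psi'\to\infty$ uniformly on $[b-\epsilon,b]$, so $g(b-\epsilon)=o(n)$. On $\{M\le b-\epsilon\}$, we have $G_3\le g(b-\epsilon)\,n^{-1}\sum_i\mathbb I_{\{X_i>b-K\}}$. The union bound and Markov's inequality give
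$$P(G_3>\eta/40)\le ne^{\epsilon-b}+\frac{40}\eta\,g(b-\epsilon)e^{K-b}=(e^\epsilon+o(1))\alpha .$$
Together with (11), this shows that $\pi(\Sigma)\le(e^\epsilon+2\epsilon+o(1))\alpha$.

*(b) Suppose that $P(W)>\eta\alpha$.* We show that most of the tests are strongly correlated, and deduce that $M>b-K$ is unlikely. The average of $P(X_i\le a-D\mid W)$ over $i$ is at most $\eta$. Hence the set
$$\mathcal I=\{i:P(X_i\le a-D\mid W)\le1/4\}$$
has at least $(1-4\eta)n$ elements. For $i,j\in\mathcal I$,
$$P(X_i>a-D,\ X_j>a-D)\ge P(W)/2\ge\eta\alpha/2 .$$
By Lemma A.1(i) and (5), the correlation $\rho_{ij}$ of $Y_i$ and $Y_j$ satisfies
$$1+|\rho_{ij}|\ge\frac{z(a-D)^2}{a+\log(4/\eta)}=2-\frac{2D}a-O\Big(\frac{\log a}a\Big).$$
Thus $\rho_{ij}^2\ge1-5D/a$. Since $b\ge a+20D$ and $D\le a/20$, it follows that $\rho_{ij}^2b\ge a+10D$. Consequently,
$$|\rho_{ij}|\,z(b-K)-z(a+D)\ge\sqrt{2(a+10D)}-\sqrt{2(a+D)}-o(1)\to\infty .$$

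Now $|Y_j|\ge|\rho_{ij}||Y_i|-|N|$ for a standard normal $N$ independent of $Y_i$. Therefore $P(X_j\le a+D\mid X_i>b-K)\to0$ uniformly in $i,j\in\mathcal I$. Fixing one $j\in\mathcal I$, we obtain
$$\begin{aligned}
P(M>b-K)&\le4\eta ne^{K-b}+P(X_j>a+D)+\sum_{i\in\mathcal I}P(X_i>b-K,\ X_j\le a+D)\\
&=(\epsilon+o(1))\alpha .
\end{aligned}$$
By (11), (12) and Lemma A.2 with $w=K$,
$$\pi(\Sigma)\le\{(1-\epsilon)^{-1}+2\epsilon+o(1)\}\alpha .$$

In every case, letting $\epsilon\downarrow0$ gives $\limsup\pi(\Sigma)/\alpha\le1$ along the subsequence. The original sequence was arbitrary, so the proposition follows. ∎

We can now prove the results of the main text.

*Proof of Theorem 3.1.* We have $\pi(J)=\alpha_J$. The test rejects whenever some $U_i<\alpha_I/n$, so $\pi(I)\ge1-(1-\alpha_I/n)^n\ge1-e^{-\alpha_I}$. This proves the lower bound. By Lemma A.3, the rejection region lies inside that of the balanced test at level $\alpha_*$. Proposition A.4 then gives the upper bound. Finally, if $\max\{\pi(I),\pi(J)\}\to0$, the lower bound, which holds for every value of $\alpha_*$, forces $\alpha_*\to0$. The last statement follows. ∎

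*Proof of Theorem 3.2.* Let $\gamma$ solve (2) and put $\psi(x)=e^{x/\gamma}$. Then $\psi(b)-\psi(a)=L$ and $t=e^{\psi(a)}$. Hence $\alpha_J=\alpha$ and
$$\frac{\alpha_I}\alpha=\left\{1-\frac\Delta{\psi(b)}\right\}^{-\gamma}\ge1,\qquad\Delta=-\log\left\{1-(1-1/n)e^{1-\psi(a)}\right\}.$$
By Theorem 3.1 and $\pi(I)\ge1-e^{-\alpha_I}$, it suffices to show that
$$\log(\alpha_I/\alpha)=1-\log a/\log b+o(1).\tag{14}$$
Convexity gives $\psi'(a)\le1\le\psi'(b)$, so $\gamma\to\infty$ and $\psi(b)\ge\gamma$. Passing to subsequences, we may assume that $L/a$ is bounded or tends to infinity.

If $L/a$ is bounded, then $\psi(a)=\psi(b)^{a/b}\to\infty$, and so $\Delta\to0$. The left side of (14) is asymptotic to $\gamma\Delta/\psi(b)\le\Delta$. Both sides of (14) thus tend to 0.

If $L/a\to\infty$, then $\psi(a)=\psi(b)^{a/b}=o(\psi(b))$. Hence $\psi(b)\sim L$ and $\gamma=b/\log\psi(b)\sim L/\log L$. The quantity $1-e^{1-\psi(a)}$ lies between constant multiples of $1\wedge(a/\gamma)$, and $1/n\le1\wedge(a/\gamma)$. Therefore
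$$\Delta=\max\{0,\log(\gamma/a)\}+O(1)=\log(L/a)+O(\log\log L).$$
The left side of (14) is asymptotic to $\gamma\Delta/\psi(b)\sim\Delta/\log L$. Since $\log L\sim\log b$, this proves (14), and hence (3). The remaining statements follow directly from (3). ∎

*Proof of Theorem 4.1.* The test rejects when $n^{-1}\sum_i(X_i/a)^m>1$. Take $\lfloor n/r\rfloor$ independent blocks, each consisting of $r$ identical tests. One block forces rejection if its common value exceeds $a(n/r)^{1/m}$. Hence, for every integer $1\le r\le n$,
$$\overline\pi\ge1-\exp\left[-\lfloor n/r\rfloor\exp\{-a(n/r)^{1/m}\}\right].\tag{15}$$

(i) Taylor expansion gives $m-a\sim L/2$ and $\omega\sim L^2/(8a)=o(a)$. The function $m\log(x/a)-x+a$ has maximum $\omega$, attained at $x=m$. Thus $(x/a)^m\le e^{x-(a-\omega)}$ for all $x\geq0$. Considering separately whether some $X_i$ exceeds $b$, we see that rejection implies $H(a-\omega,L+\omega)\ge1$. Lemma A.2, with $\tau\uparrow1$, gives $\overline\pi\le(1+o(1))\alpha e^\omega$.

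For the lower bound, we may assume that $n$ is bounded or tends to infinity. If $n$ is bounded, then $\omega\to0$ and $\pi(J)=\alpha$ suffices. If $n\to\infty$, put $B=(m/a)^m=n^{1/2+o(1)}$ and $r=\lceil n/B\rceil$. Then $n/r\le B$ and $\lfloor n/r\rfloor\sim B$. Since $Be^{-m}=\alpha e^\omega\to0$, inequality (15) gives $\overline\pi\ge(1-o(1))\alpha e^\omega$.

(ii) There is $\delta>0$ such that eventually $a/m=(a/L)\log(1+L/a)\le1-\delta$. Fix an integer $B\ge2$ and take $r=\lceil n/B\rceil$. Then eventually $\lfloor n/r\rfloor\ge B-1$, and $aB^{1/m}=a+(a/m)\log B+o(1)$. By (15), $\liminf\overline\pi/\alpha\ge(B-1)B^{\delta-1}$. Letting $B\to\infty$ proves (ii).

The final statement follows by applying (i) and (ii) along subsequences. ∎

*Proof of Proposition 4.2.* Clearly $\pi(J)=\alpha$ and $\pi(I)\ge1-e^{-\alpha}$. Fix $\delta\in(0,1/2)$ and put $T=n\alpha^{-2/3}$. A rejection requires at least one of three events:

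- some $1/U_i$ exceeds $(1-\delta)n/\alpha$;
- two of the $1/U_i$ exceed $T$;
- $\sum_i(U_i^{-1}\wedge T)>\delta n/\alpha$.

Under independence, the first two events have probabilities at most $\alpha/(1-\delta)$ and $\alpha^{4/3}$. The truncated sum has mean $O(na)$ and variance at most $2nT$, so the third has probability $O(\alpha^{4/3})$. Thus $\pi(I)\sim\alpha$.

Now let $Y_i=\sqrt{2/3}\,Z_0+\sqrt{1/3}\,Z_i$, with $Z_0,\dots,Z_n$ independent standard normal, and put $U_0=2\overline\Phi(|Z_0|)$. Mills' inequality gives $1/U_i\ge\sqrt{\pi/2}\,|Y_i|e^{Y_i^2/2}$. Gaussian integration and (5) then show that, as $|Z_0|\to\infty$,
$$E(U_i^{-1}\mid Z_0)\ge\tfrac32\sqrt{\pi/2}\,|Z_0|e^{Z_0^2/2}\sim\frac{3}{2U_0},$$
$$E(U_i^{-2}\mid Z_0)=O\big(Z_0^2e^{2Z_0^2}\big)\le U_0^{-4+o(1)}.$$
On $\{\delta\alpha\le U_0\le(3/2-\delta)\alpha\}$, the conditional mean of $n^{-1}\sum_iU_i^{-1}$ exceeds $1/\alpha$ by at least a fixed positive multiple of $1/\alpha$. Its conditional variance is at most $\alpha^{-1+o(1)}$. By Chebyshev's inequality, the conditional probability of rejection tends to 1 uniformly on this event. Hence $\liminf\overline\pi/\alpha\ge3/2-2\delta$, and we let $\delta\downarrow0$. ∎

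*Proof of Theorem 5.1.* The balanced test has $\alpha_I=\alpha_J=\alpha$, so (i) follows from Theorem 3.1. Part (ii) is Lemma A.3. For (iii), if some $X_i>b$, then $\sum_if_{\gamma_*}(X_i)>f_{\gamma_*}(b)=nf_{\gamma_*}(a)$, and the test rejects. If the geometric mean of the $U_i$ is below $\alpha$, then $n^{-1}\sum_iX_i>a$, and the test rejects by Jensen's inequality. ∎
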